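# Momentum Larger Than One Doubles the Kurdyka–Łojasiewicz Exponent in the Rate of the Inertial Block Proximal Linearized Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's inertial block proximal linearized method with two-phase adaptive momentum (IBPL⁺-TP) permits extrapolation parameters larger than one during a first phase, and then caps them below one. We ask what rate the first phase would give if it never ended. Near a degenerate smooth minimum with Kurdyka–Łojasiewicz exponent $\theta$, the known rate is $O(k^{-1/(1-2\theta)})$. We prove that merging the two extrapolation points and keeping the cap slightly above one replaces $\theta$ by $2\theta$, at the cost of a logarithmic factor in the iteration count. Under quartic growth, the rate improves from $k^{-2}$ to $e^{-c\sqrt k}$. The step sizes are constant, the objective decreases monotonically, and neither convexity nor information about the optimal value is needed. We also prove that $\sqrt k$ is sharp, and that the improvement is lost if the cap is below one or the two extrapolation parameters are kept apart. The results apply to two-block overparameterized matrix factorization.

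## 1. Introduction

Many factorization and regression models have the form

$$\min_x\ J(x)=H(x_1,\dots,x_N)+\sum_{i=1}^N F_i(x_i),\tag{1}$$

where $H$ is smooth and possibly nonconvex. The PALM method [2] takes one proximal gradient step in each block. Its inertial versions [3, 4] use two extrapolation points, with parameters $\alpha$ and $\beta$.

Yang [1] adds a sufficient decrease test and falls back to PALM when the test fails. The objective then decreases for any $\alpha$ and $\beta$, so IBPL⁺-TP can begin with a "rapid descent phase" in which they may exceed one. The analysis in [1] treats this phase as a transient. For the desingularizing function $\phi(s)=Cs^\theta$ with $\theta<1/2$, the rate stated there is $O(k^{-1/(1-2\theta)})$, which is also the classical rate without momentum [5].

We show that the first phase can be asymptotically much faster than the second. With momentum slightly above one, the velocity grows geometrically along the kernel of the Hessian and stays damped in the other directions. The decrease test stops the growth when it is no longer useful.

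Restarting on function values goes back to O'Donoghue and Candès [6], and restarted momentum equal to one is used in [7]. For convex functions, scheduled restarts give the polynomial rate $O(k^{-2/(1-2\theta)})$ [8].

The closest result is due to Davis, Drusvyatskiy and Jiang [9]. Under quartic growth and constant Hessian rank on the solution set, they reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ steps by interlacing gradient steps with Polyak steps. Davis and Drusvyatskiy [10] give a shorter proof and an adaptive variant in the convex case. Both methods use the optimal value. With only a lower bound on it, they pay a third logarithm [10, Remark 2.3].

The idea of separating fast and slow directions comes from the ravine method [11] and also underlies [12]. As in [9, 10], we split the space along the kernel of the Hessian, and as in [10] we track a projected gradient.

### 1.1 Contributions

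(1) Under quartic growth, the rapid phase reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations without the optimal value or a bound on it (Theorem 1). This is one logarithm fewer than [9, 10] need when the optimal value is unknown. A cap that requires no tuning costs a factor $\log\log(1/\epsilon)$.

(2) For every $\theta<1/4$, we obtain the rate $O((\log k/k)^{1/(1-4\theta)})$. It improves on [1, 5] for all these exponents, and on the convex accelerated rate when $\theta>1/6$.

(3) We prove lower bounds that identify the source of the improvement (Theorems 2 and 3).

The results are local, and their constants depend on $H$. We take $F_i=0$; Remark 2 covers sparsity constraints at a stable support.

## 2. Notations and mathematical definitions

Throughout, $H$ is coercive and of class $C^4$. The letters $c$ and $C$ denote positive constants.

| Notation | Definition |
|---|---|
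| $\lvert x\rvert$, $\lVert x\rVert$ | the Euclidean norm, and $\sum_i\lvert x_i\rvert$ |
| $\lvert x\rvert_M^2$, $\Pi_{\mathcal W}$ | $\langle x,Mx\rangle$, and the orthogonal projection onto $\mathcal W$ |
| $S$ | the compact set of minimizers of $H$ |
| $r(x)$, $R(x)$ | $H(x)-\min H$, and $\operatorname{dist}(x,S)$ |
| $r_k$, $R_k$, $d^k$ | $r(x^k)$, $R(x^k)$, and $x^k-x^{k-1}$ |
| $\Sigma$ | the step size matrix $\operatorname{diag}(\sigma_1I,\dots,\sigma_NI)$ |

### 2.1 Symbol definition

For $p\in S$, write $Q=\nabla^2H(p)=E+D+E^\top$, where $D$ is block diagonal and $E$ is strictly block lower triangular. Put

$$\mathcal K=\ker Q,\qquad \mathcal V=\ker D,\qquad \mathcal Z=\mathcal K\cap\mathcal V^\perp .$$

The space $\mathcal V$ is spanned by the flat directions that a single block can follow. It is a product of subspaces of the blocks, so $\Pi_{\mathcal V}$ commutes with $\Sigma$. Since $Q\succeq0$, the matrices $Q$, $E$ and $E^\top$ vanish on $\mathcal V$.

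Since $p$ is a minimizer, the cubic Taylor term vanishes on $\mathcal K$. By polarization,

$$\nabla^3H(p)=0\quad\text{on }\mathcal K\times\mathcal K\times\mathcal K.\tag{2}$$

### 2.2 Preliminaries for nonconvex analysis

**Definition 1.** The function $H$ has

- *KŁ exponent* $\theta$ if $|\nabla H(x)|\ge c\,r(x)^{1-\theta}$ near $S$ (the convention of [1]);
- *quartic growth* if $r(x)\ge cR(x)^4$ near $S$;
- a *uniform gap* if the positive eigenvalues of $Q$ and $D$ are bounded away from zero over $p\in S$.

**Proposition 1.** The following statements hold near $S$.

(i) KŁ exponent $\theta$ implies $R=O(r^\theta)$.

(ii) A uniform gap implies $r=O(|\nabla H|^2+R^4)$.

(iii) A uniform gap and quartic growth imply KŁ exponent $1/4$.

*Proof.* (i) This is Łojasiewicz's argument. Along the gradient flow, $-\frac{d}{ds}r^\theta\ge c\theta|\dot x|$. Hence the flow has length $O(r^\theta)$ and converges to a point of $S$.

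(ii) Let $p\in S$ be nearest to $x$, and write $x-p=u+n$ with $u\in\mathcal K$ and $n\perp\mathcal K$. By (2), $r=O(|n|^2+R^4)$. Moreover, $Qn=\nabla H(x)+O(R^2)$.

(iii) If $|\nabla H(x)|\ge R^2$, then (ii) gives the stronger bound $r=O(|\nabla H|^2)$. Otherwise $n=O(R^2)$. Put $\psi(s)=r(p+su+s^2n)$. By Taylor's formula and (2), there is a number $A$ with $\psi(1)=A+o(R^4)$ and $\psi'(1)=4A+o(R^4)$. Quartic growth gives $r\le\psi'(1)\le3R|\nabla H|=O(r^{1/4}|\nabla H|)$. ∎

## 3. The rapid phase of IBPL⁺-TP

**Assumption 1.**

(i) $D\prec\Sigma^{-1}$ for all $p\in S$, and the constant $\rho_1>0$ in (4) satisfies $16N\rho_1\sigma_i\le1$ for all $i$.

(ii) $H$ has a uniform gap.

(iii) $H$ has KŁ exponent $\theta\in(0,1/4]$.

(iv) $|\Pi_{\mathcal Z}\nabla H(x)|\le C|x-p|\,|\nabla H(x)|$ whenever $p\in S$ and $|x-p|\le c$.

Condition (ii) holds if $S$ is finite, or if $Q$ and $D$ have constant rank on $S$. Condition (iii) holds for some $\theta$ if $H$ is analytic, and any exponent above $1/4$ may be lowered to $1/4$. Condition (iv) is empty for $N=1$. For several blocks it holds, for example, when $\mathcal Z$ comes from a rotational symmetry, as in Section 5.

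Starting from $x^1=x^0$, an iteration of [1] computes, for $i=1,\dots,N$,

$$z_i^k=x_i^k+\alpha_i^kd_i^k,\qquad y_i^k=x_i^k+\beta_i^kd_i^k,\qquad x_i^{k+1}=z_i^k-\sigma_i\nabla_iH(x_{<i}^{k+1},y_i^k,x_{>i}^k).\tag{3}$$

The sweep is *accepted* if

$$H(x^{k+1})\le H(x^k)-\rho_1\big(\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2\big).\tag{4}$$

Otherwise the iteration is a *restart*, and $x^{k+1}$ is recomputed by the PALM sweep, which uses $y^k=z^k=x^k$.

> **Algorithm 1** (rapid phase with one extrapolation point)
>
> **Input:** $x^1=x^0$, $t>1$, $\alpha_1\in(0,1)$, and caps $\bar\alpha_k>1$.
>
> **For** $k=1,2,\dots$, while $\nabla H(x^k)\ne0$:
>
> 1. Compute (3) with $\alpha_i^k=\beta_i^k=\alpha_k$.
> 2. If (4) holds, set $\alpha_{k+1}=\min(t\alpha_k,\bar\alpha_k)$.
> 3. Otherwise restart, and set $\alpha_{k+1}=\alpha_k/t$.

Let $\nu$ be the infimum over $S$ of the positive eigenvalues of $\Sigma D$, and put $\alpha_*=(1-\nu)^{-1/2}>1$. If there are no positive eigenvalues, put $\alpha_*=\infty$. We consider two caps:

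$$\text{(C1)}\quad\bar\alpha_k=\bar\alpha\in(1,\alpha_*),\qquad\qquad\text{(C2)}\quad\bar\alpha_k=1+\frac1{\log\log\big(e^e+1/|\nabla H(x^k)|\big)}.$$

**Remark 1.** With (C1), Algorithm 1 is IBPL⁺-TP with $T=0$, $t_1=t_2=t$ and $\alpha_{rapid}=\beta_{rapid}=\bar\alpha$. With (C2), the caps near $S$ lie below any fixed $\bar\alpha\in(1,\alpha_*)$. In both cases we may therefore assume $\alpha_k\le\bar\alpha<\alpha_*$.

## 4. Convergence analysis

The proof of the rate has three parts.

(i) The objective decreases, and $\alpha_k$ stays away from zero (Lemma 1).

(ii) A sweep multiplies the velocity in $\mathcal V$ by $\alpha_k$ and contracts the transverse variables, up to controlled forcing terms (Lemma 2).

(iii) Every window of logarithmic length decreases the gap $r$ by $cr^{2-4\theta}$ (Lemma 3). The usual KŁ estimate for one step is $cr^{2-2\theta}$.

### 4.1 Monotonic decrease of the objective function

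**Lemma 1.** Let Assumption 1(i) hold, and let $r_1$ be small.

(i) For any extrapolation parameters, (4) holds at every iteration with the points $y^k,z^k$ finally used. In particular, all iterates stay near $S$. At a restart, $|\nabla H(x^k)|^2=O(r_k-r_{k+1})$.

(ii) In Algorithm 1, $\alpha_k\ge\underline\alpha$ for a constant $\underline\alpha>0$.

*Proof.* (i) Let $x+e$ be the PALM sweep from $x$ near $p\in S$. Then

$$\nabla H(x)=-(\Sigma^{-1}+E)e+o(|e|),\qquad \nabla H(x+e)=-(\Sigma^{-1}-D-E^\top)e+o(|e|),$$

uniformly as $|x-p|\to0$. Both matrices are block triangular and uniformly invertible. Hence $|e|$, $|\nabla H(x)|$ and $|\nabla H(x+e)|$ are comparable. The descent lemma in each block gives

$$H(x)-H(x+e)\ge\tfrac12|e|^2_{\Sigma^{-1}}\ge8\rho_1\|e\|^2.$$

Thus the PALM sweep satisfies (4) with margin $c|\nabla H(x)|^2$. Coercivity keeps the iterates near $S$.

(ii) If iteration $k-1$ was a restart, then $d^k=O(|\nabla H(x^k)|)$. Relative to the PALM sweep, the weight $\alpha_k$ then changes both sides of (4) by $O(\alpha_k|\nabla H(x^k)|^2)$. So there is $\alpha_0\in(0,\alpha_1]$ such that a trial following a restart is accepted whenever $\alpha_k\le\alpha_0$. By induction, the weight is at least $\alpha_0$ after an acceptance and at least $\alpha_0/t$ after a restart. ∎

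Fix an integer $n_0$ with $t^{n_0}\underline\alpha\ge\bar\alpha$. If the caps are at least $1+\delta$, then so is the weight after $n_0$ consecutive acceptances.

### 4.2 Estimates for one sweep

Fix $p\in S$. For a point $x$, a velocity $d$ and a scale $\eta>0$, define

$$g=\Pi_{\mathcal V}\nabla H(x),\qquad b=\Pi_{\mathcal K^\perp}\nabla H(x),\qquad v=\Pi_{\mathcal V}d,\qquad w=d-v,$$

$$\zeta=(b,w),\qquad|\zeta|_*^2=\langle b,Q^\dagger b\rangle+|w|^2_{\Sigma^{-1}},\qquad\chi=|\zeta|+\eta(|v|+|g|).$$

Here $Q^\dagger$ is the pseudoinverse. The norms $|\zeta|_*$ and $|\zeta|$ are equivalent, uniformly in $p$. The former is a linearized version of the usual energy for inertial block methods [13].

**Lemma 2.** Let Assumption 1 hold, and fix $\Lambda>0$. There is $\lambda\in(0,1)$ such that the following holds for small $\eta$. Suppose that

$$|x-p|\le\Lambda\eta,\qquad|\zeta|\le\eta^2,\qquad|v|\le\eta.$$

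Let $x^+=x+d^+$ be the sweep (3) with a common weight $\alpha\in[0,\bar\alpha]$. Then $g=O(\eta^3)$, and

$$v^+=\alpha v-\Sigma g+O(\eta\chi),\qquad g^+=g+O(\eta\chi),\tag{5}$$

$$|\zeta^+|_*\le\lambda|\zeta|_*+O\big(\eta(|v|+|g|)\big),\tag{6}$$

$$H(x^+)-H(x)=\langle g,v^+\rangle+O(\chi^2),\qquad d^+-\alpha d=-\Sigma g+O(\chi).\tag{7}$$

*Proof.* Call $x'$ *admissible* if $x'-p=O(\eta)$ and $\Pi_{\mathcal K^\perp}(x'-p)=O(\eta^2)$. The point $x$ is admissible because $b=Q(x-p)+O(\eta^2)$. On segments between admissible points, $\nabla^2H-Q=O(\eta)$, and (2) gives $\Pi_{\mathcal K}\nabla^2H\,\Pi_{\mathcal K}=O(\eta^2)$.

Put $[h]=\eta|h|+|\Pi_{\mathcal K^\perp}h|$. For admissible $x+h$, integration gives

$$\Pi_{\mathcal K}\big(\nabla H(x+h)-\nabla H(x)\big)=O(\eta[h]),\qquad H(x+h)-H(x)-\langle\nabla H(x),h\rangle=O([h]^2).\tag{8}$$

Taking $h=p-x$ shows that $g=O(\eta^3)$.

Let $\omega=|\zeta|+|v|+|g|$, so that $\eta\omega\le\chi=O(\eta^2)$. Assumption 1(iv) gives $\nabla H(x)=g+b+O(\eta\omega)$. The sweep evaluates gradients at $x+h_i$, where $h_i=(d^+_{<i},\alpha d_i,0)$. By induction on $i$, all $h_i$ and $d^+$ are $O(\omega)$. Using only $\nabla^2H-Q=O(\eta)$, we obtain

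$$\Sigma^{-1}(d^+-\alpha d)=-g-b-Ew^+-\alpha Dw+O(\eta\omega),\qquad b^+=b+Qw^++O(\eta\omega).$$

Project the first equation onto $\mathcal V^\perp$, and put $M=\Sigma^{-1}-D\succ0$. Then $\zeta^+=\zeta'+O(\eta\omega)$, where $\zeta'=(b',w')$ solves

$$b+Ew'=-\Sigma^{-1}w'+\alpha Mw,\qquad b'=b+Qw'.$$

We have $\langle b',Q^\dagger b'\rangle-\langle b,Q^\dagger b\rangle=2\langle b+Ew',w'\rangle+|w'|_D^2$. Substitution yields

$$|\zeta|_*^2-|\zeta'|_*^2=|w'-\alpha w|_M^2+|w|^2_{\Sigma^{-1}}-\alpha^2|w|_M^2.$$

On $\mathcal V^\perp$ we have $M\preceq(1-\nu)\Sigma^{-1}$, and $\bar\alpha^2(1-\nu)<1$. The right side is therefore at least $c(|w|^2+|w'|^2)$. Since $b=O(|w|+|w'|)$, it is at least $c|\zeta|_*^2$. Absorbing the error $O(\eta|\zeta|)$ proves (6), and hence $\zeta^+=O(\chi)$.

Since $\mathcal V$ is a product space, $\Pi_{\mathcal V^\perp}h_i=(w^+_{<i},\alpha w_i,0)$. Thus $[h_i]$ and $[d^+]$ are $O(\chi)$, and the corresponding points are admissible. The first estimate in (8) gives (5). The second gives the first part of (7), because

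$$\langle\nabla H(x),d^+\rangle=\langle g,v^+\rangle+\langle\nabla H(x)-g,w^+\rangle=\langle g,v^+\rangle+O(\chi^2).$$

The last part of (7) follows from (5) and $w,w^+=O(\chi)$. ∎

At a restart we apply Lemma 2 with $d$ replaced by $0$. This increases neither $|\zeta|_*$ nor $\chi$.

### 4.3 Decrease over a window

**Lemma 3.** Under Assumption 1, there are $C_0,\varepsilon,\bar r>0$ with the following property. Run Algorithm 1 with $r_1\le\bar r$, and let $r=r_k>0$. Let $1/\log(1/r)\le\delta\le1$, and suppose that $\bar\alpha_j\ge1+\delta$ whenever $j\ge k$ and $r_j\ge r/2$. Then

$$r_{k+6m}\le r-\varepsilon^2r^{2-4\theta},\qquad\text{where } m=\lceil C_0\delta^{-1}\log(1/r)\rceil .$$

*Proof.* Put $\eta=r^\theta$ and $\Delta=\varepsilon^2r^{2-4\theta}$. In Lemma 2, take $\Lambda$ to be one more than the constant in Proposition 1(i).

We choose $C_0$ large, then $\varepsilon$ small, then $\bar r$ small. The implied constants depend on none of these choices. We may assume

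$$\Delta\le\varepsilon^2r,\qquad\sqrt\Delta\le\varepsilon\eta^2,\qquad\max\{\lambda^m,(1+\delta)^{-m}\}\le r^2,\qquad m\eta/\delta\le\varepsilon.\tag{9}$$

Suppose that $r-r_{k+6m}<\Delta$. Then $r_j\ge r/2$ throughout the window. By (4), the residuals $a^j=x^{j+1}-y^j$ satisfy $\sum_j|a^j|^2=O(\Delta)$ there.

*Step 1: the gradient in $\mathcal V$ is not too small.* Let $l$ be an index in the window with $\nabla H(x^l)=O(\sqrt\Delta)$. Choose $p\in S$ nearest to $x^l$, and put $g=\Pi_{\mathcal V}\nabla H(x^l)$ and $G=|g|$. We claim that

$$cr^{1-\theta}\le G=O(\eta^3),\qquad\text{and hence}\qquad\eta\sqrt\Delta=O(\varepsilon G).\tag{10}$$

The upper bound is in Lemma 2. Near $x^l$, the restriction of $H$ to $x^l+\mathcal K^\perp$ is uniformly strongly convex. It therefore has a critical point $x'=x^l+O(\sqrt\Delta)$, and $r(x')\ge r/2-O(\Delta)\ge r/4$. Assumption 1(iii) and (iv) give

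$$|\Pi_{\mathcal V}\nabla H(x')|\ge\tfrac12|\nabla H(x')|\ge cr^{1-\theta}.$$

Since $\Pi_{\mathcal V}Q=0$, the vector on the left differs from $g$ by $O(\eta\sqrt\Delta)=O(\varepsilon r^{1-\theta})$. This proves (10).

*Step 2: a restart occurs in $[k,k+5m)$.* Suppose not. For $k+m\le j<k+5m$, we have $d^j=(d^{j+1}-a^j)/\alpha_j$ with $\alpha_j\ge1+\delta$. The iterates are bounded, so

$$|d^j|\le\sum_{i=j}^{k+5m-1}(1+\delta)^{j-i-1}|a^i|+O(r^2)\qquad(k+m\le j\le k+4m).$$

By Young's convolution inequality, the sum of $|d^j|^2$ over this range is $O(\Delta/\delta^2)$. Since $m\ge\delta^{-2}$, some $l\in[k+m,k+2m)$ has $d^l=O(\sqrt\Delta)$. Then also $d^{l+1}=O(\sqrt\Delta)$. By (3),

$$\nabla H(x^j)=O(|d^j|+|d^{j+1}|),\tag{11}$$

so Step 1 applies at $l$.

For $l\le j<l+2m$, we have $|v^j|+|g^j|=O(\sqrt\Delta/\delta)$, and $|x^j-x^l|\le\eta$ by (9). By induction using (6), Lemma 2 applies at these indices, and

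$$\chi_j=O\big(\lambda^{j-l}\sqrt\Delta+\eta\sqrt\Delta/\delta\big).$$

Hence $\eta\sum_j\chi_j=O(\eta\sqrt\Delta)=O(\varepsilon G)$. Now (5) gives

$$g^j=g+O(\varepsilon G),\qquad v^{j+1}=\alpha_jv^j-\Sigma g+O(\varepsilon G).$$

Solve this recursion backwards from $l+2m$. For $l\le j\le l+m$, the terminal value contributes $O(r^2)=O(\varepsilon G)$. Therefore

$$v^j=\mu_j\big(\Sigma g+O(\varepsilon G)\big),\qquad 1/\bar\alpha\le\mu_j\le1/\delta,$$

so the velocity points uphill. At $j=l+m-1$, estimate (6) now gives $\chi_j=O(\lambda^m+\eta G/\delta)=O(\varepsilon G)$. By (7),

$$r_{j+1}-r_j=\mu_{j+1}\big(\langle g,\Sigma g\rangle+O(\varepsilon G^2)\big)+O(\varepsilon^2G^2)>0.$$

This contradicts Lemma 1.

*Step 3: after a restart the velocity points downhill.* Renumber the iterations so that the restart from Step 2 has index $0$, and set $d^0=0$. By Lemma 1(i), Step 1 applies at this index. Define $p$, $g$ and $G$ accordingly.

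Put $s_0=0$. Put $s_{j+1}=\alpha_js_j+1$ after an acceptance, and $s_{j+1}=1$ after a restart. Let $\ell_j=s_1+\dots+s_j$. Let $\tau$ be the first $j\le m$ with $\ell_j\ge\varepsilon\eta^{-2}$, or $\tau=m$ if there is none. Since $\ell_{j+1}\le(1+\bar\alpha)\ell_j+1$, we have $\ell_\tau=O(\varepsilon\eta^{-2})$.

We claim that, for $j\le\tau$,

$$g^j=g+O(\varepsilon G),\qquad v^j=-s_j\big(\Sigma g+O(\varepsilon G)\big),\qquad\sum_{i\le j}\chi_i=O(\varepsilon G/\eta).\tag{12}$$

Assume inductively that, for all $i<j$, the hypotheses of Lemma 2 hold, $|g^i|\le2G$, and $|v^i|\le2s_i|\Sigma g|$. Summing (6) gives

$$\sum_{i\le j}|\zeta^i|+\sum_{i<j}\chi_i=O(\sqrt\Delta+\eta G\ell_j)=O(\varepsilon G/\eta).$$

Then (5) gives the first two relations in (12), and the third follows. The constants do not depend on $j$. Since $G=O(\eta^3)$, we get $\chi_j=O(\varepsilon\eta^2)$ and $|x^j-x^0|\le\sum_{i\le j}\chi_i/\eta=O(\varepsilon\eta)$. For small $\varepsilon$, this closes the induction.

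Summing (7) and using (12), we obtain

$$H(x^0)-H(x^\tau)\ge cG^2\ell_\tau-O(\varepsilon^2G^2/\eta^2).$$

The left side is less than $\Delta=O(\varepsilon^2G^2/\eta^2)$, so $\ell_\tau=O(\varepsilon^2\eta^{-2})$. For small $\varepsilon$, this forces

$$\tau=m,\qquad\ell_m<\varepsilon\eta^{-2}.\tag{13}$$

*Step 4: the restarts stop.* Let $j\in(0,m)$ be a restart, and let $\zeta^j$ denote the value before the velocity is reset. By (5), (7) and (12), the rejected trial decreases $H$ by

$$(\alpha_js_j+1)\big(\langle g,\Sigma g\rangle+O(\varepsilon G^2)\big)+O(\chi_j^2).$$

By (7), the decrease required in (4) is at most

$$4N\rho_1|\Sigma g^j|^2+O(\chi_j^2)\le\tfrac14\langle g^j,\Sigma g^j\rangle+O(\chi_j^2).$$

Since $\alpha_j\ge\underline\alpha$ and $s_j\ge1$, rejection implies $s_jG^2=O(\chi_j^2)=O(|\zeta^j|^2+\eta^2s_j^2G^2)$. By (13), $\eta^2s_j\le\varepsilon$, so the last term can be absorbed. Hence

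$$G=O(|\zeta^j|),\qquad\eta s_jG=O(\sqrt\varepsilon\,|\zeta^j|).\tag{14}$$

Let $i$ be the preceding restart. At most $n_0$ of the weights between $i$ and $j$ are below one, so $s_n=O(s_j)$ for $i<n\le j$. From (6) and (14),

$$|\zeta^j|_*\le\lambda^{j-i}|\zeta^i|_*+O(\eta s_jG)\le\lambda^{j-i}|\zeta^i|_*+O(\sqrt\varepsilon)\,|\zeta^j|_*.$$

For small $\varepsilon$, this gives $|\zeta^j|_*\le\lambda^{(j-i)/2}|\zeta^i|_*$. Chaining these inequalities back to index $0$ yields

$$G=O(\lambda^{j/2}\sqrt\Delta)=O(\lambda^{j/2}G/\eta).$$

Thus $j=O(\log(1/r))$, which is at most $m/4$ for large $C_0$.

Every iteration in $[m/2,m)$ is therefore accepted, with weight at least $1+\delta$. By (9), $s_m\ge(1+\delta)^{m/2-1}\ge1/(2r)$. This contradicts (13). ∎

### 4.4 Convergence rate

**Theorem 1.** Let Assumption 1 hold, and let $x^1$ be close enough to $S$. With the cap (C1), Algorithm 1 halves any gap $r=r_k>0$ within $O(r^{4\theta-1}\log(1/r))$ iterations. Consequently:

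(i) If $\theta=1/4$, in particular under quartic growth, then $r_k\le Ce^{-c\sqrt k}$.

(ii) If $\theta<1/4$, then $r_k=O\big((\log k/k)^{1/(1-4\theta)}\big)$.

In both cases $R_k=O(r_k^\theta)$. With the cap (C2), the corresponding bounds on the number of iterations needed for $r_k\le\epsilon$ are multiplied by $O(\log\log(1/\epsilon))$.

*Proof.* Apply Lemma 3 with $\delta=\min(1,\bar\alpha-1)$. While the gap lies in $[r/2,r]$, each window has length $O(\log(1/r))$ and decreases it by at least $\varepsilon^2(r/2)^{2-4\theta}$. This proves the halving bound.

Now sum over dyadic levels. Accuracy $\epsilon$ is reached in $O(\log^2(1/\epsilon))$ iterations if $\theta=1/4$, and in $O(\epsilon^{4\theta-1}\log(1/\epsilon))$ iterations otherwise. This gives (i) and (ii). The bound on $R_k$ is Proposition 1(i).

For (C2), $r_j\ge r/2$ implies $|\nabla H(x^j)|\ge r$ when $r$ is small. So Lemma 3 applies with $\delta=1/\log\log(e^e+1/r)$. ∎

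**Remark 2.** (i) Theorem 1 also holds with $S=\{x^*\}$ for a strict local minimizer $x^*$. If $x^k$ and $x^{k-1}$ lie in a small ball $B(x^*,\varrho)$, then $x^{k+1}\in B(x^*,C\varrho)$. When $r_1$ is small, the inequality $H(x^{k+1})\le H(x^1)$ puts it back in $B(x^*,\varrho)$. The rest of the proof is local.

(ii) Let $F_i$ be the indicator of $\{x_i\ge0,\ \|x_i\|_0\le s_i\}$, as in [1], and let $x^*$ be a strict local minimizer of $J$. Suppose that each $x_i^*$ has exactly $s_i$ nonzero entries, all larger than every off-support entry of $-\sigma_i\nabla_iH(x^*)$. Near $x^*$, the proximal step is then the coordinate projection onto the support. Theorem 1 applies whenever the restriction of $H$ to the support satisfies Assumption 1.

### 4.5 Lower bounds

**Theorem 2.** Let $N=1$ and $H(x)=x^4/4$ on $\mathbb R$, and let Assumption 1(i) hold. For every constant cap $\bar\alpha>1$, there are arbitrarily small $x^1>0$ for which Algorithm 1 satisfies $r_k\ge e^{-C\sqrt k}$.

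*Proof.* A *run* begins at $x^1$ or at a restart, and lasts until the next restart. Let $\alpha^{(j)}$ be the weights of a run in which every trial is accepted. For $x>0$, define continuous functions of $x$ by $X_0=x$, $P_0=0$ and

$$P_{j+1}=\alpha^{(j)}P_j+\sigma_1(X_j-\alpha^{(j)}P_j)_+^3,\qquad X_{j+1}=X_j-P_{j+1}.$$

The weights lie in $[\underline\alpha,\bar\alpha]$ and equal $\bar\alpha$ after $n_0$ acceptances. Hence there are constants $c_1,c_2>0$ with

$$c_1x^3\bar\alpha^j\le P_j\le x-X_j\le c_2x^3\bar\alpha^j\qquad(j\ge1).$$

Put $L=(2\bar\alpha c_2/c_1)^{1/2}$, $\kappa=1/(4L^3)$ and $I(a)=[a,La]$. For small $a$, choose $j=j(a)$ with $1/(2\bar\alpha)<c_2a^2\bar\alpha^j\le1/2$. Then $X_j(a)\ge a/2$ and $X_j(La)<0$. Therefore $X_j(I(a))\supset I(\kappa a)$.

Let $x\in I(a)$ satisfy $X_j(x)\in I(\kappa a)$. We check that the actual run from $x$ ends exactly at $X_j(x)$. For $i<j$, the extrapolated point lies in $(0,X_i]$, so the descent lemma at that point gives (4). Next, $P_j\ge a/L^2\ge4X_j$, so the following extrapolated point $y$ satisfies $y\le-3X_j$ and $y=O(a)$. Its trial has modulus at least $|y|/2>X_j$ and is rejected. The weight is $\bar\alpha$ at that moment, so all later runs use the same sequence of weights.

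The starting points in $I(a)$ whose next $n$ runs begin successively in $I(\kappa a),\dots,I(\kappa^na)$ in this way form nested nonempty compact sets. Take $x^1$ in their intersection. Its run number $n$ lasts $j(\kappa^na)\ge cn$ iterations and stays above $\kappa^{n+1}a$. Thus $x^k\ge e^{-C\sqrt k}$. ∎

**Theorem 3.** Let Assumption 1(i) and (ii) hold. Run (3) and (4) with bounded nonnegative parameters chosen by any rule. Fix $\Lambda>0$, and let $x^1\notin S$ be close enough to $S$, with $r_1\le\Lambda R_1^4$.

(i) Suppose that one of the following holds:

- (a) there is $\delta\in(0,1)$ such that, for all $i$ and $k$, either $\min(\alpha_i^k,\beta_i^k)\le1-\delta$ or $|\alpha_i^k-\beta_i^k|\ge\delta$;
- (b) $D\succ0$ for all $p\in S$.

Then halving $R_1$ takes at least $cR_1^{-2}$ iterations, and $R_k\ge ck^{-1/2}$ for all large $k$. Under quartic growth, $r_k\ge ck^{-2}$ for all large $k$.

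(ii) If $\min(\alpha_i^k,\beta_i^k)\le1$ for all $i$ and $k$, then halving $R_1$ takes at least $cR_1^{-2/3}$ iterations.

*Proof.* Put $e_k=(r_k-r_{k+1})^{1/2}$. By (4), both $x^{k+1}-y^k$ and $x^{k+1}-z^k$ are $O(e_k)$. At a restart, this says $d^{k+1}=O(e_k)$.

(i) We first show that

$$|d^{k+1}|^2\le(1-\delta)|d^k|^2+C_1e_k^2.\tag{15}$$

In case (a), the first alternative gives $|d_i^{k+1}|\le(1-\delta)|d_i^k|+O(e_k)$. At an accepted sweep, the second gives $\delta|d_i^k|\le|z_i^k-y_i^k|=O(e_k)$, and hence $d_i^{k+1}=O(e_k)$. Squaring and summing proves (15).

In case (b), put $x^{k,i}=(x^{k+1}_{\le i},x^k_{>i})$. By (3), $\nabla_iH(x^{k,i})=O(e_k)$. Strong convexity in block $i$ gives

$$H(x^{k,i-1})-H(x^{k,i})\ge c|d_i^{k+1}|^2-O(e_k)|d_i^{k+1}|.$$

Summing over $i$ gives $d^{k+1}=O(e_k)$, so (15) holds with $\delta=1/2$. Inductively, this bound also keeps all the points involved near $S$.

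Put $\mathcal E_k=C_1r_k+|d^k|^2$. By (15), $\mathcal E_k$ is nonincreasing and $\sum_{j\ge k}|d^j|^2\le\mathcal E_k/\delta$. By (11) and Proposition 1(ii),

$$\mathcal E_j\le C_2\big(|d^j|^2+|d^{j+1}|^2+R_j^4\big).$$

Let $B=\max(C_1\Lambda,112C_2)$, and suppose that $\mathcal E_k\le BR_k^4$ with $R_k>0$, as holds for $k=1$. Put $m=\lfloor\delta/(4BR_k^2)\rfloor$, which is large near $S$. By Cauchy–Schwarz, $|R_j-R_k|\le R_k/2$ for $k\le j\le k+m$. Some $j\in[k,k+m)$ satisfies $|d^j|^2+|d^{j+1}|^2\le2\mathcal E_k/(\delta m)\le R_k^4$. Hence

$$\mathcal E_{k+m}\le\mathcal E_j\le7C_2R_k^4\le BR_{k+m}^4.$$

The argument can therefore be repeated from $k+m$. Every index $j$ in that next window satisfies $R_j\ge R_k/4$ and $j\ge m\ge cR_k^{-2}$. Thus $R_j\ge cj^{-1/2}$.

(ii) Here $|d_i^{k+1}|\le|d_i^k|+O(e_k)$, so $|d^k|=O(\sqrt{kr_1})$. Therefore $|x^k-x^1|=O(k^{3/2}R_1^2)$. ∎

**Remark 3.** Case (a) includes the second-phase caps of [1]. It also includes the coupling $\alpha=1.03\beta$ from the experiments there, however large the bound on $\beta$. Part (ii) includes Nesterov's weights.

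Case (b) shows that Assumption 1(iv) cannot be dropped. With two blocks, $H=\frac12(x_1-x_2)^2+(x_1+x_2)^4$ satisfies the other assumptions with $\theta=1/4$, but $r_k\ge ck^{-2}$ from small nonzero starting points on the diagonal.

## 5. Application to overparameterized matrix factorization

### 5.1 The model

Let $X\in\mathbb R^{n_1\times n_2}$ have rank $s$, where $0<s<\min(q,n_1,n_2)$. Take the two blocks $U\in\mathbb R^{n_1\times q}$ and $V\in\mathbb R^{q\times n_2}$, and the balanced loss of the type used in [14],

$$H(U,V)=\tfrac12\|X-UV\|_F^2+\tfrac18\|U^\top U-VV^\top\|_F^2 .$$

Preconditioners designed for overparameterized factorization can restore linear convergence [15]. Algorithm 1 uses no such structure.

### 5.2 Solving the model with Algorithm 1

**Corollary 1.** Let $\sigma_i<1/(2\|X\|_2)$ and $32\rho_1\sigma_i\le1$. From every point close enough to $S$, Algorithm 1 with (C1) satisfies $r_k\le Ce^{-c\sqrt k}$. Under the parameter rules of Theorem 3(i)(a), $r_k\ge ck^{-2}$ for large $k$, from an open set of starting points that accumulates at $S$.

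*Proof.* Let $X=A\Gamma B^\top$ be a compact singular value decomposition. Put

$$W=\begin{pmatrix}U\\V^\top\end{pmatrix},\qquad W_1=\begin{pmatrix}A\\B\end{pmatrix}\Gamma^{1/2},\qquad W_*=(W_1\ \ 0),\qquad\Theta=\operatorname{diag}(I_{n_1},-I_{n_2}),$$

and let $Y=WW^\top$ and $Y_*=W_*W_*^\top$. This lifting follows [14]. Expanding $\langle Y-Y_*,\Theta(Y-Y_*)\Theta\rangle$ in two ways gives

$$8H=\|Y-Y_*\|_F^2+2\|W_*^\top\Theta W\|_F^2.\tag{16}$$

Thus $H$ is coercive, and $S$ is the orbit of $W_*$ under right multiplication by orthogonal matrices. This group preserves $H$ and acts isometrically on each block. Hence the gap is uniform, and it suffices to work at $p=W_*$. There $D\preceq2\|X\|_2I$, so Assumption 1(i) holds.

The Powers–Størmer inequality [16] states that $\|Y^{1/2}-Y_*^{1/2}\|_F^2\le\|Y-Y_*\|_{\rm tr}$ for positive semidefinite matrices, where $\|\cdot\|_{\rm tr}$ is the trace norm. Therefore

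$$R(W)^2=\operatorname{tr}Y+\operatorname{tr}Y_*-2\|Y_*^{1/2}Y^{1/2}\|_{\rm tr}\le\|Y^{1/2}-Y_*^{1/2}\|_F^2\le\sqrt{2q}\,\|Y-Y_*\|_F.$$

With (16), this proves quartic growth.

By (16), the space $\mathcal K$ is defined by $\dot WW_*^\top+W_*\dot W^\top=0$ and $W_*^\top\Theta\dot W=0$. The first equation says that the first $s$ columns of $\dot W$ equal $W_1\Omega_1$ with $\Omega_1$ skew. Write the other columns as $\binom{P}{P'}$. The second equation then says $A^\top P=B^\top P'$. Hence $\mathcal K$ is the orthogonal sum of

$$\mathcal T=\{W_*\Omega:\Omega^\top=-\Omega\}\qquad\text{and}\qquad\mathcal N=\left\{\begin{pmatrix}0&P\\0&P'\end{pmatrix}:A^\top P=0,\ B^\top P'=0\right\}.$$

The space $\mathcal N$ is a product of subspaces of the two blocks. So $\mathcal N\subset\mathcal V$ and $\mathcal Z\subset\mathcal T$. Invariance gives $\langle\nabla H(W),W\Omega\rangle=0$ for skew $\Omega$. Thus

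$$|\langle\nabla H(W),W_*\Omega\rangle|\le\|\Omega\|_2\,|W-W_*|\,|\nabla H(W)|.$$

Applying this to a basis of $\mathcal T$ proves Assumption 1(iv), and Theorem 1 applies.

Finally, for $0\ne n\in\mathcal N$, we have $R(W_*+n)=|n|$ and $r(W_*+n)\le|n|^4/8$. So the open set $\{r<R^4\}$ accumulates at $S$, and Theorem 3 applies to its points near $S$. ∎

## 6. Conclusion

Near degenerate minima, the rapid phase of IBPL⁺-TP has a better rate than the phase that replaces it. With one extrapolation point and a cap slightly above one, the exponent $\theta$ in the iteration count becomes $2\theta$, up to a logarithm. Under quartic growth this gives the sharp rate $e^{-c\sqrt k}$, whereas caps below one or separated extrapolation parameters cannot improve on $k^{-2}$.

We have not determined whether the exponent $1/(1-4\theta)$ is sharp for $\theta<1/4$, or how far the cap may exceed $\alpha_*$. The analysis also leaves open the nonisolated constrained minimizers of the sparse nonnegative models in [1].

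## References

[1] W. Yang. An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization. arXiv:2608.05502, 2026.

[2] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.

[3] T. Pock and S. Sabach. Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems. *SIAM J. Imaging Sci.* 9, 2016.

[4] L. T. K. Hien, N. Gillis and P. Patrinos. Inertial block proximal methods for non-convex non-smooth optimization. *ICML*, 2020.

[5] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[6] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.

[7] J. Liang, T. Luo and C.-B. Schönlieb. Improving "fast iterative shrinkage-thresholding algorithm": faster, smarter, and greedier. *SIAM J. Sci. Comput.* 44, 2022.

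[8] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.

[9] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *Math. Program.*, 2025. arXiv:2409.19791.

[10] D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

[11] I. M. Gelfand and M. L. Tsetlin. The principle of non-local search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* 137, 1961.

[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

[13] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* 6, 2013.

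[14] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[15] G. Zhang, S. Fattahi and R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

[16] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
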